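# Computing a Nearly Exact Exploration Basis for Learning with Multivariate Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Amballa, Gupta, and Bhat showed how to compute the barycentric spanner for polynomial features of one variable, and left the multivariate case open. The general algorithm for barycentric spanners does not settle it, since its oracle would have to maximize polynomials, which is NP-hard. We show that polynomial optimization can be avoided. For every fixed degree $n$ and fixed $\varepsilon>0$, we construct a $(1+\varepsilon)$-approximate barycentric spanner for the monomials of degree at most $n$ in $k$ variables on the cube, the Euclidean ball, or the $\ell_q$ ball for any fixed rational $q>1$. It has the minimum possible number $N=\binom{k+n}{n}$ of points, and is produced deterministically in $O(kN)$ arithmetic operations, the number needed to list its coordinates. The hidden constant depends on $n$, $q$ and $\varepsilon$, and is very large. As an application, adversarial polynomial regression of fixed degree on these domains can be solved to within any fixed accuracy in polynomial time.

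## Introduction

### Background

A seller who prices $k$ products jointly may model the revenue as an unknown polynomial of degree $n$ on a box of feasible prices. Typically $n$ is small and $k$ is large. With the $N=\binom{k+n}{n}$ monomials as features, this is a linear bandit problem. Many algorithms for such problems explore by sampling a fixed set of decisions, called an exploration basis (Awerbuch and Kleinberg 2008; Dani, Hayes, and Kakade 2008).

### Exploration Basis

Measurements at $N$ decisions with independent feature vectors determine the polynomial. The prediction at any other decision is a linear combination of the measurements, and its coefficients determine how much the noise is amplified. The decisions form a *$C$-approximate barycentric spanner* if these coefficients always lie in $[-C,C]$. The value $C=1$ is attainable on a compact domain and cannot be improved. Volumetric spanners (Hazan and Karnin 2016) bound the Euclidean norm of the coefficients instead, and generally need more than $N$ points.

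### Barycentric Spanner

For any $C>1$, Awerbuch and Kleinberg (2008) find a $C$-approximate spanner using $O(N^2\log_C N)$ calls to a linear optimization oracle. For polynomial features, each call maximizes a polynomial. On a box this is NP-hard to approximate within some constant factor when $n=2$, and within every constant factor when $n\ge3$ (Håstad 2001). On the Euclidean ball it is NP-hard when $n\ge3$ (Nesterov 2003).

For $k=1$, Amballa, Gupta, and Bhat (2021) replace the oracle by one convex program. Its solution is the classical set of Fekete points of an interval (Fejér 1932). They propose multivariate polynomials and multi-product pricing as the next problem.

Interpolation theory gives several partial answers.

- Products of univariate Fekete points are exact spanners for the tensor-product space (Bos, Taylor, and Wingate 2001), which has $(n+1)^k$ features.
- Searching a polynomial mesh (Bos et al. 2011; Dai and Prymak 2022) is efficient for fixed $k$, but the meshes grow exponentially with $k$.
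- Sparse grids of Leja points work for all $k$, with bounds that grow polynomially in $N$ (Chkifa, Cohen, and Schwab 2014).
- The simplex is a tractable special case, because fixed-degree optimization on it has an approximation scheme (de Klerk, Laurent, and Parrilo 2006). Bos (2022) surveys its Fekete points.

We know of no earlier polynomial-time construction with $C$ arbitrarily close to $1$ on a box for $n\ge2$, or on a Euclidean ball for $n\ge3$.

### Present Work

We obtain the following results, all for fixed degree.

1. On boxes, ellipsoids and $\ell_q$ balls with rational $q>1$, every fixed $C>1$ can be achieved in time polynomial in $k$. One finite table serves for all $k$.
2. On an arbitrary convex body, linear optimization over the body suffices for $C=(2n)^n$. This is an easy combination of known tools, and we include it for comparison.
3. On the domains in item 1, the learner in the adversarial regression problem of Amballa, Gupta, and Bhat can efficiently come within any fixed factor greater than $1$ of the minimax error.

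We use four classical ideas: multivariate Newton bases (Sauer and Xu 1995), products of nested interpolation sets (Calvi 2005), the placement of nodes on successive hyperplanes (Radon 1948), and greedy points on an interval (Leja 1957). The new ingredient is a configuration for which all of these operations lose almost nothing, together with a proof that it exists in every degree.

## Barycentric Spanners

### Notations and Definitions

Let $P_j$ denote the real polynomials of degree at most $j$ on the space under consideration. A finite set $X$ is *unisolvent* for $P_j$ if every function on $X$ has exactly one interpolant in $P_j$.

Let $\Omega\subset\mathbb R^k$ be a convex body, and let $X\subset\Omega$ be unisolvent for $P_n$, with Lagrange polynomials $L_z$, $z\in X$. The feature vector of $x$ is the combination of the feature vectors of $X$ with coefficients $L_z(x)$. We therefore call $X$ a *$C$-spanner of degree $n$ for $\Omega$* if
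$$|L_z(x)|\le C\qquad(z\in X,\ x\in\Omega).$$
Such a set has exactly $N$ points. Invertible affine maps preserve this property.

Fix $q\in(1,\infty]$, rational or infinite. We write $|x|$ for the $\ell_q$ norm, $|x|_*$ for its dual, and $\|f\|=\max_{|x|\le1}|f(x)|$. Put $\rho_0=0$ and $\rho_j=j^{1/q}$ for $j\ge1$. Zeroth powers always equal $1$.

### Main Results

The proofs are in the supplementary material.

**Theorem 1.** *Fix $n\ge1$, $\varepsilon>0$, and $q\in(1,\infty]$ rational or infinite. There is a deterministic algorithm which, given $k$, outputs a $(1+\varepsilon)$-spanner of degree $n$ for the unit $\ell_q$ ball of $\mathbb R^k$. It performs $O_{n,q,\varepsilon}(kN)$ arithmetic operations on rational numbers of $O_{n,q,\varepsilon}(\log(k+1))$ bits.*

Affine images of the cases $q=\infty$ and $q=2$ give all boxes and ellipsoids. The theorem rests on the following configuration.

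**Definition.** A *ladder of height $h$* in $\mathbb R^g$ consists of a linear form $\ell$, a vector $d$, and finite sets $Y_0=\{0\},Y_1,\dots,Y_h$ such that, for each $j\le h$,
$$\ell=j\ \text{ on }Y_j,\qquad X_j:=Y_0\cup\dots\cup Y_j\ \text{ is unisolvent for }P_j.$$

We call $y\in Y_j$ a *node of level $j$*, and write $\phi_y\in P_j$ for its Lagrange polynomial with respect to $X_j$. Let $Q_0$ be the constants. For $1\le j\le h+1$, let $Q_j$ consist of the members of $P_j$ that vanish on $X_{j-1}$. Then
$$P_{h+1}=Q_0\oplus\dots\oplus Q_{h+1},$$
and $\{\phi_y:y\in Y_j\}$ is a basis of $Q_j$ for $j\le h$.

We want each $\phi_y$ to be almost homogeneous and almost constant in the direction $d$. To measure this, define linear operators by
$$\partial f=d\cdot\nabla f,\qquad \Gamma f=jf-x\cdot\nabla f\qquad(f\in Q_j).$$
Both lower the degree. Hence a norm $\nu$ on $P_{h+1}$ and a seminorm $\mu$ are defined recursively by
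$$\mu(f)=\nu(\partial f)+\nu(\Gamma f),\qquad
\nu\Big(\sum_j f_j\Big)=\sum_j\big(\|f_j\|+\mu(f_j)\big)\quad(f_j\in Q_j).$$

A polynomial $f\in Q_j$ is *$\varepsilon$-good* if
$$\|f\|\le\rho_j^{-j}+\varepsilon,\qquad \mu(f)\le\varepsilon .$$
A point $y$ is *$\varepsilon$-good at level $j$* if
$$|y+td|\le(1+\varepsilon)\,|(\rho_j,t)|\qquad\text{for all }t\in\mathbb R .$$
The ladder is *$\varepsilon$-accurate* if all its nodes and all the $\phi_y$ are $\varepsilon$-good, and
$$\ell(d)\ge1/\varepsilon,\qquad \|\ell\|\le(1+\varepsilon)\ell(d).$$

**Proposition 1.** *For every $n\ge1$ and $\varepsilon>0$, there are $\varepsilon$-accurate ladders of height $n$ with rational data in all sufficiently large dimensions.*

For general convex bodies we have a weaker bound, which is still independent of $k$.

**Proposition 2.** *For any convex body $\Omega\subset\mathbb R^k$, a $(2n)^n$-spanner of degree $n$ can be computed with $O(k^2\log(k+1))$ calls to an oracle that maximizes linear functions over $\Omega$.*

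### Discussion

The algorithm of Theorem 1 stores two accurate ladders of coprime dimensions. For large $k$, it multiplies copies of them to obtain a ladder in $\mathbb R^k$. Errors do not accumulate, because each $\phi_y$ involves at most $n$ factors. It then rescales the levels $Y_n,\dots,Y_0$ and moves them along $d$ onto $n+1$ parallel slices of the ball. The slices are chosen by a problem in one variable.

The main work is to raise the height of a ladder. In a product of many ladders, all polynomials of the next degree already have good nodes, except those that involve a single factor. For each such polynomial, we move a batch of the good nodes slightly. The correction needed to make the polynomial vanish at the moved nodes is then much larger than the polynomial itself. This correction has a simple form with a known approximate maximizer, which supplies the missing node.

The stored ladders are enormous, so Theorem 1 is a complexity result and not a practical method. It does not give $C=1$, or a useful running time when $n$ grows with $k$.

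## Linear Regression: Adversarial Setting

In the problem of Amballa, Gupta, and Bhat (2021), a learner chooses $N$ training points and fits a model by least squares. An adversary then chooses the test points and divides a total variance $\sigma^2$ among the independent training errors.

**Corollary 1.** *For polynomials of fixed degree on the domains of Theorem 1, and fixed $\varepsilon>0$, the learner can find in time polynomial in $k$ a training set whose worst-case expected mean square error is at most $(1+\varepsilon)^2\sigma^2$. No training set achieves less than $\sigma^2$.*

Indeed, the expected squared error at a test point $x$ is $\sum_z\sigma_z^2L_z(x)^2$. Its maximum over the adversary's choices is $\sigma^2\max_z\|L_z\|^2$, and $L_z(z)=1$.

## Conclusions

For fixed degree on boxes and balls, a nearly exact barycentric spanner can be computed in polynomial time, even where the associated optimization problem is NP-hard. We do not know whether the same holds for exact spanners on these domains, or for $(1+\varepsilon)$-spanners on every convex body.

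# Supplementary Material

## Proofs

All ladders have height at most $n$, and all accuracy parameters are sufficiently small in terms of $n$ and $q$. **Constants in $O(\cdot)$ depend only on $n$ and $q$, and never on a dimension.**

We use two standard facts about a polynomial $f$ of degree at most $n+1$. Its homogeneous parts have norm $O(\|f\|)$. On a ball about the origin of radius $O(1)$, its size and its Lipschitz constant are $O(\|f\|)$. Both follow by restricting $f$ to lines.

**Lemma 1.** *Given a ladder, let $Sf(x)=f(\lambda x+td)$, where $\lambda>0$ and $\lambda,\lambda^{-1},t$ are $O(1)$. Then*
$$\nu(Sf)=O(\nu(f)),\qquad\text{and}\qquad \nu(Sf-\lambda^jf)=O(\mu(f))\quad\text{if }f\in Q_j. \tag{1}$$
*If $f\in Q_j$ is $\varepsilon$-good and $j\ge1$, then*
$$|f(x)|\le(|x|/\rho_j)^j+O(\varepsilon)\qquad(|x|\le1). \tag{2}$$

*Proof.* Let $E=x\cdot\nabla$. By the definition of $\nu$, the operators $\partial$ and $E$ have $\nu$-operator norm $O(1)$. Also $S=e^{(\log\lambda)E}e^{t\partial}$. This gives the first bound. For the second, use
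$$e^{t\partial}f-f=\sum_{i\ge1}\frac{t^i}{i!}\partial^{i-1}(\partial f),\qquad
e^{sE}f-e^{sj}f=-e^{sj}\sum_{i\ge1}\frac{s^i}{i!}(E-j)^{i-1}\Gamma f .$$

On $Q_j$, the operator $\Gamma$ multiplies the homogeneous part of degree $i$ by $j-i$. Thus $f$ is within $O(\|\Gamma f\|)=O(\varepsilon)$ of its homogeneous part of degree $j$, which proves (2). □

Consider $\varepsilon$-accurate ladders of height $h$ with data $\ell_a,d_a$, for $a=1,\dots,m$. Their *product* is defined on the space of tuples $x=(x_1,\dots,x_m)$. The level of a tuple of nodes is the sum of their levels, and $Y_j$ is the set of tuples of level $j$. We put
$$\ell(x)=\sum_a\ell_a(x_a),\qquad d=(\gamma_1d_1,\dots,\gamma_md_m),$$
where the weights $\gamma_a\ge0$ are any rationals satisfying
$$|\gamma|\le1,\qquad \big|(\ell_a(d_a))_a\big|_*\le(1+\varepsilon)\sum_a\gamma_a\ell_a(d_a). \tag{3}$$
Such weights exist by duality.

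**Lemma 2.** *The product is an $O(\varepsilon)$-accurate ladder of height $h$, and $\phi_y(x)=\prod_a\phi_{y_a}(x_a)$. The value of $\nu$ on a polynomial in one factor does not increase on passing to the product. If $f\in Q_i$ and $f'\in Q_j$ are $O(\varepsilon)$-good, depend on disjoint sets of factors, and $i+j\le h+1$, then $ff'$ is an $O(\varepsilon)$-good member of $Q_{i+j}$.*

*Proof.* Let $y,y'$ be distinct tuples of nodes, with the level of $y'$ at most that of $y$. For some $a$, we have $y'_a\ne y_a$ and the level of $y'_a$ is at most that of $y_a$. Hence
$$\prod_a\phi_{y_a}(y'_a)=0. \tag{4}$$
In each factor, there are as many nodes of level $j\le h$ as monomials of degree $j$. The same is therefore true in the product. With (4), this proves unisolvence and the formula for $\phi_y$.

It also follows that the $Q_j$-components of a polynomial involve only the factors on which it depends, and that $ff'\in Q_{i+j}$. The claim about one factor follows by induction on the degree, since $\gamma_a\le1$.

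Both $\partial$ and $\Gamma$ obey the Leibniz rule on products of polynomials in disjoint sets of factors. For any such $f\in Q_i$ and $f'\in Q_j$, induction on $i+j$ gives
$$\mu(ff')\le2^{i+j-1}\big(\mu(f)\nu(f')+\nu(f)\mu(f')\big),\qquad
\nu(ff')\le2^{i+j}\nu(f)\nu(f').$$
So $\mu(ff')=O(\varepsilon)$ when $f$ and $f'$ are good. The bound on $\|ff'\|$ follows from (2) and
$$(u/\rho_i)^i(v/\rho_j)^j\le\rho_{i+j}^{-(i+j)}\qquad(i,j\ge1,\ \ u,v\ge0,\ \ |(u,v)|\le1).$$
This is the weighted AM–GM inequality for finite $q$, and is trivial for $q=\infty$. Each $\phi_y$ has at most $n$ nonconstant factors, so it is $O(\varepsilon)$-good.

The nodes are $\varepsilon$-good because $|(\rho_{j_a})_a|=\rho_{\sum j_a}$ and $|\gamma|\le1$. Finally, $\|\ell\|=|(\|\ell_a\|)_a|_*$, so (3) gives both conditions on $\ell(d)$. □

### Proof of Theorem 1

It suffices to obtain the bound $1+O(\varepsilon)$.

**The ladder.** By Proposition 1, fix two rational ladders of height $n$ and coprime dimensions, accurate enough that all their products are $\varepsilon$-accurate. Every large $k$ is the dimension of such a product.

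Put $s(x)=\ell(x)/\ell(d)$. Each $\phi_y$ depends on at most $n$ factors. Write $x=(x',x'')$, where $x'$ consists of those factors. Since $q>1$, we have $\ell(d)\to\infty$ as $k\to\infty$. So for all large $k$,
$$|s(x)|\le(1+\varepsilon)|x''|+\varepsilon\qquad(|x|\le1). \tag{5}$$

**The slices.** On $[-1,1]$, put $\psi(s)=(1-|s|^q)^{1/q}$, with $\psi=1$ if $q=\infty$. For $i=0,\dots,n$ in turn, choose $s_i\in[-1,1]$ to maximize
$$\psi(s)^{n-i}\prod_{l<i}|s-s_l| .$$
The maxima are positive, so the $s_i$ are distinct. Put $\lambda_i=\psi(s_i)/\rho_{n-i}>0$ for $i<n$, and $\lambda_n=1$. These numbers depend only on $n$ and $q$. Replace them by rationals within distance $\varepsilon$, and define
$$\omega_i(s)=\prod_{l<i}\frac{s-s_l}{s_i-s_l}.$$
Then
$$|\omega_i(s)|\left(\frac{\psi(s)}{\lambda_i\rho_{n-i}}\right)^{n-i}\le1+O(\varepsilon)\qquad(|s|\le1), \tag{6}$$
where the second factor is omitted when $i=n$. Set
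$$t_i=s_i-\frac{\lambda_i(n-i)}{\ell(d)},\qquad Z_i=\lambda_iY_{n-i}+t_id,\qquad Z=\bigcup_{i=0}^nZ_i .$$
We have $s=s_i$ on $Z_i$, and $Z$ has $N$ points. Each has norm at most $1+O(\varepsilon)$, since the nodes are good and $t_i=s_i+O(\varepsilon)$.

**The Lagrange polynomials.** Let $\Pi_j$ delete the components of a polynomial in the spaces $Q_l$ with $l>j$. It does not increase $\nu$, and it preserves values on $Y_j$. Put
$$S_{il}f(x)=f\Big(\frac{\lambda_lx+(t_l-t_i)d}{\lambda_i}\Big).$$
By downward induction on $i$, define $I_i:P_{n-i}\to P_n$ by
$$I_if(x)=\omega_i(s(x))\,f\Big(\frac{x-t_id}{\lambda_i}\Big)-\sum_{l>i}\omega_i(s_l)\,I_l(\Pi_{n-l}S_{il}f)(x). \tag{7}$$

We claim that $I_if$ equals $f(y)$ at $\lambda_iy+t_id$ for each $y\in Y_{n-i}$, and vanishes on $Z\setminus Z_i$. The first term has the required values on $Z_0,\dots,Z_i$. By the induction hypothesis, the $l$th term of the sum cancels it on $Z_l$ and vanishes on the rest of $Z$. This proves the claim. The same induction and (1) give $\|I_if\|=O(\nu(f))$.

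Thus $Z$ is unisolvent, and its Lagrange polynomials are the $I_i\phi_y$ with $y\in Y_{n-i}$. For $l>i$ we have $\Pi_{n-l}\phi_y=0$, so (1) gives $\nu(\Pi_{n-l}S_{il}\phi_y)=O(\varepsilon)$. Applying (1) also to the first term of (7), we obtain
$$I_i\phi_y(x)=\omega_i(s(x))\,\lambda_i^{-(n-i)}\phi_y(x)+O(\varepsilon)\qquad(|x|\le1).$$

By (5), $s(x)$ is within $2\varepsilon$ of a number $s'$ with $|s'|\le|x''|$. Then $|x'|\le\psi(s')$. Apply (2) at $(x',0)$ if $i<n$, and apply (6) at $s'$. The result is $\|I_i\phi_y\|\le1+O(\varepsilon)$.

Finally, divide $Z$ by a fixed rational number $1+O(\varepsilon)$ so that it lies in the unit ball. The Lipschitz bound shows that the Lagrange polynomials still have norm at most $1+O(\varepsilon)$.

**Running time.** The weights in (3) can be chosen to take two values, one for each stored ladder. They are needed only to a fixed relative accuracy, so bisection finds them with $O_{n,q,\varepsilon}(\log(k+1))$ bits. Each point of $Z$ is specified by at most $n$ factor indices and a stored node for each. It can be written in $O_{n,q,\varepsilon}(k)$ operations.

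For each of the finitely many remaining $k$, we store the answer. A set maximizing the absolute Vandermonde determinant is a $1$-spanner by Cramer's rule, and a sufficiently close rational set in the ball is a $(1+\varepsilon)$-spanner. □

### Raising the Height of a Ladder

Proposition 1 will follow by induction from the next lemma.

**Lemma 3.** *Let $1\le h<n$ and $\delta>0$. There is an $\eta>0$, depending only on $n$ and $\delta$, with the following property. Suppose a rational $\eta$-accurate ladder of height $h$ exists in $\mathbb R^g$. Then, for all sufficiently large $m_0$ and all $m$ sufficiently large in terms of $m_0$, a rational $O(\delta)$-accurate ladder of height $h+1$ exists in $\mathbb R^{gm_0m}$.*

*Proof.* **Step 1: a constant independent of the ladder.** Let $V$ be the space of polynomials $F(s,t)$ of degree at most $n$ with $F(0,0)=0$. Let $|F|_1$ be the sum of the absolute values of the coefficients, and put
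$$F^\sharp(s,t)=F(s,t)+(1-s)\frac{\partial F}{\partial s}(0,0).$$
The map $F\mapsto F^\sharp$ is injective, since $F^\sharp(0,0)=\frac{\partial F}{\partial s}(0,0)$.

We claim that there is a constant $K_0=K_0(n,\delta)\ge1$ such that every subspace $W\subseteq V$ admits $e=\dim W$ rational points $\xi_1,\dots,\xi_e$ in the square $|s-1|,|t|<\delta$ with
$$|F|_1\le K_0\sum_{i\le e}|F(\xi_i)|,\qquad |F|_1\le K_0\sum_{i\le e}|F^\sharp(\xi_i)|\qquad(F\in W). \tag{8}$$

For a given $W$, the two evaluation determinants are nonzero polynomials in the points. Some rational choice in the square makes both nonzero. The same points then give (8), with one constant, for all subspaces near $W$. Compactness of the Grassmannians proves the claim.

Set $K=K_0+(n+1)^2K_0^2$ and $\eta=\delta/K$.

**Step 2: a block with a spare direction.** Let $\ell_0,d_0$ belong to the given ladder. Choose an integer $b_0$ with $b_0^{1/q-1}\le\eta$. Form the product of $m_0$ copies, giving weight zero to the first $1+b_0$ copies and equal weights to the others. Condition (3) can be met in this way for all large $m_0$.

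We call this $O(\eta)$-accurate ladder the *block*. From now on, $\ell,d,Y_j,Q_j$ refer to the block. Define
$$w=(d_0,\underbrace{-d_0/b_0,\dots,-d_0/b_0}_{b_0},0,\dots,0),\qquad \sigma(x)=\ell_0(x_1),\qquad R=\ell_0(d_0)\ge K/\delta .$$
The vectors $w$ and $d$ have disjoint supports, and
$$\ell(w)=0,\qquad |w|\le1+O(\eta),\qquad \sigma(w)=R,\qquad \|\sigma\|\le(1+\eta)R,\qquad \sigma(d)=0. \tag{9}$$

Let $T\subset Y_1$ be the set of level-one nodes supported in the first copy. Two affine functions that agree on $X_1$ are equal, so
$$\sigma=\sum_{v\in T}\phi_v. \tag{10}$$

In the original ladder, the polynomial of a nonzero node vanishes at $0$, and its derivative along $d_0$ has norm at most $\eta$. It is therefore $O(\eta)$ on the segment from $-d_0$ to $d_0$. Hence every nonzero node $v$ of the block satisfies
$$\phi_v(tw)=O(\eta)\qquad(0\le t\le1). \tag{11}$$

**Step 3: points that detect the missing polynomials.** Fix $y\in Y_h$. Write $Q=Q_{h+1}$ and $r=\dim Q$. Put
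$$\theta(x)=1-\ell(x)/h,\qquad f^\sharp(x)=f(x)+\theta(x)\,y\cdot\nabla f(0)\qquad(f\in Q).$$
Evaluation at $0$ again shows that $f\mapsto f^\sharp$ is injective. Since $\theta(sy+tw)=1-s$, this operation agrees with that of Step 1 under the restriction $F(s,t)=f(sy+tw)$.

Apply Step 1 to the space $W$ of these restrictions. Let $u_1,\dots,u_e$ be the images of the $\xi_i$ under $(s,t)\mapsto sy+tw$. Here $e\le(n+1)^2$.

By (8), the functionals $f\mapsto f(u_i)$, $i\le e$, are linearly independent on $Q$, and so are the functionals $f\mapsto f^\sharp(u_i)$. Each family can be completed to a basis of the dual of $Q$ by using further points. The two corresponding determinants are thus nonzero polynomials in those points. We can therefore choose rational $u_{e+1},\dots,u_r$ within distance $\delta$ of $y$ that complete both families. For all $i\le r$ we have
$$|u_i-y|=O(\delta). \tag{12}$$

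Now take the product of $m$ blocks, indexed by $a\in\mathbb Z_m$. This is the ladder that we will extend. Consider polynomials of the form
$$f(x)=\sum_af^a(x_a),\qquad f^a\in Q.$$
Put $\bar f=m^{-1}\sum_af^a\in Q$ and
$$\Lambda_{a,i}(f)=f^a(u_i)+\theta(u_i)\,y\cdot\nabla\bar f(0).$$
The average of $\Lambda_{a,i}(f)$ over $a$ is $\bar f^\sharp(u_i)$. Write $F^a$ and $\bar F$ for the restrictions of $f^a$ and $\bar f$. The second inequality in (8) gives
$$m|\bar F|_1\le K_0\sum_a\sum_{i\le e}|\Lambda_{a,i}(f)|.$$
Since $|\theta(u_i)|\le1$ for $i\le e$, the first inequality then gives
$$\sum_a|F^a|_1\le K_0\sum_a\sum_{i\le e}\big(|\Lambda_{a,i}(f)|+|\bar F|_1\big)\le K\sum_a\sum_{i\le e}|\Lambda_{a,i}(f)|.$$
As $F^a(0,0)=0$, we conclude that
$$\sum_a|f^a(tw)|\le Kt\sum_a\sum_{i\le e}|\Lambda_{a,i}(f)|\qquad(0\le t\le1). \tag{13}$$

The same argument on $Q$ itself, using all $r$ points, gives
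$$\sum_a\nu(f^a)\le K'\sum_a\sum_{i\le r}|\Lambda_{a,i}(f)|. \tag{14}$$
The constant $K'$ depends on the block and the $u_i$, but not on $m$. In particular, the $mr$ functionals $\Lambda_{a,i}$ have a dual basis $f_{a,i}$ among the polynomials of this form.

**Step 4: the new nodes.** Choose positive integers $M_1,\dots,M_r$ for which $\kappa_i=M_i^{-1/q}$ is rational, and put $A_i=M_i\kappa_i$. Since $q>1$, we can arrange that
$$A_i=A\ \ (i>e),\qquad A_i=A'\ \ (i\le e),\qquad A\ge rK'/\delta,\qquad A'\ge rA. \tag{15}$$

Everything except $m$ is now fixed. We write $O_*(\cdot)$ when the constant may depend on these choices, but not on $m$.

Choose disjoint sets $J_i\subset\{2^l-1:l\ge1\}$ of sizes $M_i$, and put $H_{a,i}=a+J_i\subset\mathbb Z_m$. Call $\{a\}\cup H_{a,i}$ the *line* $(a,i)$. A nonzero difference of two numbers $2^l-1$, $l\ge0$, determines both numbers. So, for large $m$, two distinct indices lie on at most one common line. Also, for each $i$, every index lies in exactly $M_i$ of the sets $H_{a,i}$.

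Call a tuple $\alpha$ of block nodes *mixed* if its level is $h+1$, and put $\phi_\alpha=\prod_a\phi_{\alpha_a}(x_a)$. The block has height $h$, so a mixed tuple has at least two nonzero entries. Write $v^{[a]}$ for the vector with entry $v$ in block $a$ and zeros elsewhere, and put $\bar y=(y,\dots,y)/m$.

Start from the set of all mixed tuples, and make the following changes for every line $(a,i)$.

- For each $b\in H_{a,i}$ and $v\in T$, replace $y^{[a]}+v^{[b]}$ by the *moved node*
$$u_i^{[a]}+v^{[b]}+\theta(u_i)\bar y. \tag{16}$$
- Insert the *added node*
$$z_{a,i}=y^{[a]}+\kappa_i\sum_{b\in H_{a,i}}w^{[b]}+\bar y/h. \tag{17}$$

No tuple is replaced twice, since two indices determine at most one line. We take the resulting nodes as level $h+1$. The mixed tuples are as numerous as the monomials of degree $h+1$ that involve several blocks, and there are $mr$ other monomials of that degree. So the number of nodes is correct.

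The linear form of the product takes the value $h$ at $\bar y$. It therefore equals $h+1$ at (16) and (17), as it does at every mixed tuple.

The *base point* of (16) or (17) is obtained by deleting the multiple of $\bar y$. That multiple has norm $O_*(m^{1/q-1})$, which tends to zero. Mixed tuples are $O(\eta)$-good at level $h+1$, as in Lemma 2. By (12), the moved nodes are then $O(\delta)$-good for large $m$. The added nodes are also $O(\delta)$-good, because $w$ and $d$ have disjoint supports, $|w|\le1+O(\eta)$, $M_i^{1/q}\kappa_i=1$, and $|(\rho_h,1)|=\rho_{h+1}$.

**Step 5: approximate Lagrange polynomials.** Assign $\phi_\alpha$ to the mixed tuple $\alpha$, or to the node that replaces it. To $z_{a,i}$ assign
$$G_{a,i}=\frac{\Phi_{a,i}-\phi_y(u_i)f_{a,i}}{A_iR},\qquad
\Phi_{a,i}(x)=\phi_y(x_a)\sum_{b\in H_{a,i}}\sigma(x_b).$$
All these polynomials have degree at most $h+1$ and vanish on levels $0,\dots,h$ of the product.

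They are also $O(\delta)$-good. For $\phi_\alpha$ this follows from Lemma 2. By (9) and Hölder's inequality, the linear form $(A_iR)^{-1}\sum_{b\in H_{a,i}}\sigma(x_b)$ is $\eta$-good. So Lemma 2 applies to $\Phi_{a,i}/(A_iR)$ as well. The remaining term of $G_{a,i}$ has $\nu$-norm $O(K'/A_i)=O(\delta)$, by (14) and (15).

Form the square matrix whose rows list the values of these polynomials at the new nodes. We claim that, for large $m$, **each row differs from the corresponding row of the identity by $O(\delta)$ in $\ell_1$ norm.**

*The row of $\phi_\alpha$.* By (4), this row has exactly the right values at the unchanged mixed tuples.

At the other nodes, replacing each node by its base point changes the row by $O_*(1/m)$ in total. Indeed, only $O_*(1)$ nodes belong to lines that meet the support of $\alpha$, and each of these values changes by $O_*(1/m)$. At the remaining $O_*(m)$ nodes, at least two factors of $\phi_\alpha$ are $O_*(1/m)$, so each value changes by $O_*(1/m^2)$.

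A base point gives a nonzero value only if its line contains the support of $\alpha$. There is at most one such line, say $(a,i)$. At the base point of $z_{a,i}$, the value is $O(\eta)$ by (11).

At $u_i^{[a]}+v^{[b]}$, the value can be nonzero only if $\alpha$ has support $\{a,b\}$ and $\phi_{\alpha_b}(v)\ne0$. Since $v$ has level one, this forces $\alpha_b=v$ and $\alpha_a\in Y_h$. So at most one such base point contributes, with value
$$\phi_{\alpha_a}(u_i)=\phi_{\alpha_a}(y)+O(\delta).$$
Here $\phi_{\alpha_a}(y)$ is $1$ if this node replaces $\alpha$, and $0$ otherwise. This proves the claim for the row of $\phi_\alpha$.

*The row of $G_{a,i}$.* By (10), $\Phi_{a,i}$ is the sum of the $O_*(1)$ polynomials $\phi_\alpha$ whose tuples were replaced on the line $(a,i)$. The preceding discussion shows that, up to a total error $O_*(1/m)$, its values are:

- $\phi_y(u_i)$ at the moved nodes of the line $(a,i)$;
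- $A_iR$ at $z_{a,i}$;
- zero at all other new nodes.

Write $f=f_{a,i}=\sum_cf^c(x_c)$. Each $f^c$ vanishes at all nodes of the block, so $f$ vanishes at all mixed tuples. Taylor expansion at a moved node gives
$$f\big(u_j^{[c]}+v^{[b]}+\theta(u_j)\bar y\big)=\Lambda_{c,j}(f)+O_*\Big(\frac{\nu(f^c)+\nu(f^b)}{m}+\frac1{m^2}\Big).$$
Each index occurs as $b$ or $c$ for $O_*(1)$ moved nodes. By (14), these errors therefore sum to $O_*(1/m)$. Also $\Lambda_{c,j}(f)$ is $1$ for $(c,j)=(a,i)$ and $0$ otherwise. Hence the two terms of $G_{a,i}$ cancel at the moved nodes, up to a total error $O_*(1/m)$.

It remains to bound $f$ at the $mr$ added nodes. Passing to a base point changes its value by $O(K'/m)$, by (14) and the Lipschitz bound. Using (13), we get
$$\sum_{c,j}|f(z_{c,j})|
\le\sum_jM_j\sum_b|f^b(\kappa_jw)|+O(rK')
\le K\,\mathbf 1_{\{i\le e\}}\sum_jA_j+O(rK').$$
The first term vanishes if $i>e$. If $i\le e$, then $\sum_jA_j\le(e+1)A_i$ by (15). In either case, the contribution to the row of $G_{a,i}$ is
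$$O\Big(\frac KR+\frac{rK'}{A_iR}\Big)=O(\delta).$$
This proves the claim.

**Step 6: conclusion.** By the Neumann series, the matrix is invertible, and each row of its inverse is within $O(\delta)$ in $\ell_1$ norm of the corresponding row of the identity. So the new nodes, together with levels $0,\dots,h$, are unisolvent for $P_{h+1}$.

The Lagrange polynomial of a new node equals its assigned polynomial plus a combination of assigned polynomials whose coefficients have absolute sum $O(\delta)$. Since $\|\cdot\|$ and $\mu$ are seminorms, it is $O(\delta)$-good. The lower levels, the linear form and the direction are unchanged, and satisfy the required bounds by Lemma 2. All the data are rational. □

### Proof of Proposition 1

We show by induction on $h\le n$ that rational ladders of height $h$ and any prescribed accuracy exist in all large dimensions. By Lemma 2, it is enough to find them in two coprime dimensions.

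Let $h=1$ and $q<\infty$. In $\mathbb R^g$ take
$$Y_1=\{e_1,\dots,e_g\},\qquad \ell(x)=\sum_ix_i,\qquad d=(\tau,\dots,\tau),$$
where $\tau$ is rational and $\tau\le g^{-1/q}\le(1+\varepsilon)\tau$. Then $\phi_{e_i}=x_i$, $\mu(x_i)=\tau$, and $|e_i+td|\le(1+\tau)|(1,t)|$. Also $\|\ell\|=g^{1-1/q}\le(1+\varepsilon)\ell(d)$. This ladder is $\varepsilon$-accurate for all large $g$.

Let $h=1$ and $q=\infty$. Fix a rational $\tau\in(0,\varepsilon]$. Take a Hadamard matrix whose order $g$ is a power of two, with rows $(1,v_i)$. Write $x=(x_1,x')$, and put
$$y_i=(\tau,v_i),\qquad \ell(x)=x_1/\tau,\qquad d=e_1.$$
Orthogonality of the rows gives
$$\phi_{y_i}(x)=\frac{x_1/\tau+v_i\cdot x'}{g}.$$
Hence $\|\phi_{y_i}\|\le1+1/(g\tau)$ and $\mu(\phi_{y_i})=1/(g\tau)$. The nodes are $\tau$-good, and $\|\ell\|=\ell(d)=1/\tau$.

For dimension $g+1$, append a zero coordinate to these nodes and to $d$, and add the node $(\tau,0,\dots,0,1)$. Its polynomial is $x_{g+1}$, and the others become $\phi_{y_i}-x_{g+1}/g$. Both ladders are $\varepsilon$-accurate for large $g$.

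For the induction step, apply Lemma 3 twice. Each of $g,m_0,m$ may be any sufficiently large integer once the earlier choices are fixed. We can therefore use six distinct primes, and the two resulting dimensions are coprime. □

### Proof of Proposition 2

Awerbuch and Kleinberg (2008) compute a $2$-approximate barycentric spanner of a compact spanning subset of $\mathbb R^{k+1}$ with $O(k^2\log(k+1))$ linear optimizations over that set. Apply this to $\{1\}\times\Omega$. We obtain $v_0,\dots,v_k\in\Omega$ whose barycentric coordinates satisfy $|\beta_i|\le2$ on $\Omega$.

Take the principal lattice of this simplex (Nicolaides 1972). It consists of the $N$ points $n^{-1}\sum_i\alpha_iv_i\in\Omega$, where the $\alpha_i$ are nonnegative integers with sum $n$. Its Lagrange polynomials are
$$L_\alpha=\prod_{i=0}^k\ \prod_{j=0}^{\alpha_i-1}\frac{n\beta_i-j}{j+1}.$$
Indeed, $L_\alpha$ equals $1$ at its own point, and any other index $\alpha'$ has $\alpha'_i<\alpha_i$ for some $i$. Each of the $n$ factors is at most $(2n+j)/(j+1)\le2n$ in absolute value on $\Omega$. □
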